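# A Nearly Quartic Lower Bound on Formula Encodings of Preferred Extensions

Claude

*Autonomous unpublished manuscript*

## Abstract

The preferred extensions of an argument system can be recorded as the satisfying assignments of a formula over $\{\wedge,\vee,\neg\}$ with one variable for each argument. Dunne (2002) asked about the worst-case length $L(n)$ of a shortest such formula for systems of $n$ arguments, and observed that counting yields only $n^2/\log n$. We prove, with no complexity-theoretic assumption, that $L(n)=\Omega(n^4/(\log^6 n\,\log\log n))$. The bound holds even for systems in which every non-maximal admissible set can be enlarged by adding at most two arguments. These systems always have formulae of length $O(n^4)$, so for them the exponent $4$ is exact. We also show that the exponent is exactly $3$ when one added argument always suffices, and for complete extensions. It is exactly $2$ for coherent systems, and for stable extensions. The hard systems are obtained non-constructively, and the main tool is a composition theorem for formula length whose inner functions are random CNFs with few clauses. Finally, a lower bound $n^{4+\varepsilon}$ on $L(n)$, for any fixed $\varepsilon>0$, would give a function in NP a formula lower bound with exponent greater than $3$.

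**Keywords:** Argument Systems, Preferred Extension, Formula Length, Shrinkage

## 1 Introduction

The argument systems of Dung [7] model a dispute by a directed graph, and the positions that can be defended in it by certain sets of vertices. We begin with the standard notions.

**Definition 1.** An *argument system* $\mathcal H=\langle\mathcal X,\mathcal A\rangle$ consists of a finite set $\mathcal X$ of *arguments* and a set $\mathcal A$ of ordered pairs of distinct arguments. If $\langle x,y\rangle\in\mathcal A$ then $x$ *attacks* $y$. A set $S\subseteq\mathcal X$ attacks $y$ if one of its members does, and *defends* $x$ if it attacks every attacker of $x$. The set $S$ is

- a) *conflict-free* if it attacks none of its members;
- b) *admissible* if it is conflict-free and defends all its members;
- c) a *complete extension* if it is admissible and contains every argument it defends;
- d) a *preferred extension* if it is admissible and no proper superset is admissible;
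- e) a *stable extension* if it is conflict-free and attacks every argument outside it.

Stable extensions are preferred, and preferred extensions are complete [7]. A system is *coherent* if all its preferred extensions are stable.

Recognising a preferred extension is co-NP-complete [6]. This led Dunne [8] to ask whether a system could be translated, once and at any cost, into a short description from which its preferred extensions are easily recognised. He ruled out efficiently verifiable descriptions unless NP = co-NP, and singled out propositional formulae as a candidate that his theorem does not cover. His Problem 1 concerns $L(n)$, the largest length of a shortest formula for the preferred extensions of an $n$-argument system. He noted that the counting method of Riordan and Shannon [16] cannot give more than $n^2/\log n$, since there are too few systems.

Work on knowledge compilation, e.g. [4], gives superpolynomial bounds for related formalisms under unproved hypotheses. Our concern is with what can be proved about $L(n)$ outright. To obtain matching upper bounds, we classify systems by how far one must look to see that an admissible set is not maximal.

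**Definition 2.** For $k\ge1$, a system is *$k$-local* if every admissible set that is not preferred has an admissible proper superset with at most $k$ further arguments.

For example, symmetric systems are $1$-local, and a directed cycle of length $2k$ is $k$-local. For fixed $k$, preferred extensions of $k$-local systems can be recognised in polynomial time from the adjacency matrix, which has fewer than $n^2$ free bits. We prove the following bounds on worst-case formula length.

| Sets to be encoded | Lower bound | Upper bound |
|---|---|---|
| Stable; or preferred, in coherent systems | $\Omega(n^2/\log\log n)$ | $O(n^2)$ |
| Complete; or preferred, in 1-local systems | $\Omega(n^3/(\log n\,\log\log n))$ | $O(n^3)$ |
| Preferred, in 2-local systems | $\Omega(n^4/(\log^6 n\,\log\log n))$ | $O(n^4)$ |

The last row is the main result. For some 2-local systems, the formula that simply tries every pair of additional arguments is optimal to within a polylogarithmic factor, however much precomputation is allowed. We do not decide whether $L(n)$ is polynomially bounded.

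The closest earlier techniques come from Boolean complexity. Andreev [1] obtained lower bounds by composing a function that is hard by counting with parity functions. Håstad's shrinkage theorem [11], sharpened by Tal [17], turns this into a bound of $N^{3-o(1)}$ for an explicit function of $N$ variables. To our knowledge no larger exponent is known for any function in NP. We follow Andreev's plan, storing a truth table with about $n^2$ entries in the attack relation.

For unrestricted systems one could keep parity as the inner function and appeal to Håstad's theorem. For 2-local systems this is not possible: their preferred extensions are recognised by constant-depth circuits of polynomial size, which cannot compute long parities [10]. Filmus, Meir and Tal [9] allow other inner functions, gaining a factor given by a quantum adversary bound. That factor is at most a constant times the square of the quantum query complexity. Our construction requires inner functions that are CNFs with $r$ clauses on $O(r)$ variables, and Childs, Kimmel and Kothari [5] showed that these have quantum query complexity $O(r^{3/4})$. The adversary route therefore gains at most $O(r^{3/2})$, whereas we need $r^{2-o(1)}$. Nor is it enough to know that a random CNF needs long formulae, since formula length need not be even approximately multiplicative under composition [14]. Theorem 2 below supplies the required factor.

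Section 2 fixes notation and gives the upper bounds. Section 3 proves the lower bounds, and then shows that any exponent above $4$ for $L(n)$ would break the cubic barrier just mentioned. Section 4 lists some remaining problems.

## 2 Definitions

Logarithms written $\log$ are to base 2, and truth values are $0$ and $1$. A *formula* is a binary tree with internal nodes labelled $\wedge$ or $\vee$ and leaves labelled by literals. Its *length* is its number of literal leaves. Allowing internal negations or constant leaves does not permit shorter formulae.

We write $L(f)$ for the least length of a formula computing $f$, with $L(f)=0$ for constant $f$. Then $L(\neg f)=L(f)$, and substituting constants or literals for variables cannot increase $L$.

**Definition 3.** Identify subsets of $\mathcal X$ with their characteristic vectors, and let $f_{\mathcal H}$ be the function that is true exactly on the preferred extensions of $\mathcal H$. The maximum of $L(f_{\mathcal H})$ over all $n$-argument systems is $L(n)$. The maxima over $k$-local and over coherent systems are $L_k(n)$ and $L_{\rm coh}(n)$. The analogues of $L(n)$ for stable and for complete extensions are $L_{\rm stb}(n)$ and $L_{\rm com}(n)$.

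A *restriction* $\rho$ assigns constants to some variables and leaves the others *free*. The function it induces from $f$ is $f|_\rho$. A variable is *sensitive* for $f$ at the assignment $x$ if flipping it changes the value of $f$, and $\sigma_f(x)$ is the number of such variables.

**Definition 4.** A random restriction $\rho$ has *pair bound* $\delta$ if, for all Boolean functions $g,h$ of its variables,
$$\Pr[\,g|_\rho\text{ and }h|_\rho\text{ are literals of distinct variables}\,]\le\delta\,(L(g)+L(h)).$$

We use two standard estimates. There are at most $4^{j-1}2^{j-1}(2v)^j$ formulae of length $j$ on $v$ variables. Hence, for $\ell\ge1$,
$$|\{f:\{0,1\}^v\to\{0,1\}\ :\ L(f)\le\ell\}|\le(16v)^\ell. \tag{1}$$
Hoeffding's inequality [12] states that a sum $X$ of $t\ge 1$ independent $0/1$ variables satisfies $\Pr[X\le\mathbb EX-\varepsilon t]\le e^{-2\varepsilon^2t}$ for $\varepsilon>0$.

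### Representations Obtained from the Definitions

The following formulae transcribe Definition 1; compare Besnard and Doutre [2]. Put
$$\mathit{Att}_y=\bigvee_{\langle z,y\rangle\in\mathcal A}z,\qquad \mathit{CF}=\bigwedge_{\langle x,y\rangle\in\mathcal A}(\neg x\vee\neg y).$$
The stable extensions are described by $\mathit{CF}\wedge\bigwedge_y(y\vee \mathit{Att}_y)$, and the admissible sets by
$$\mathit{Adm}=\mathit{CF}\wedge\bigwedge_y\Big(\mathit{Att}_y\vee\bigwedge_{\langle y,x\rangle\in\mathcal A}\neg x\Big).$$
Both have length $O(n^2)$. The complete extensions are described in length $O(n^3)$ by
$$\mathit{Adm}\wedge\bigwedge_x\Big(x\vee\bigvee_{\langle y,x\rangle\in\mathcal A}\neg \mathit{Att}_y\Big).$$
In a $k$-local system, the preferred extensions are described by
$$\mathit{Adm}\wedge\bigwedge_{U\subseteq\mathcal X,\ 1\le|U|\le k}\Big(\neg \mathit{Adm}[U:=1]\vee\bigvee_{x\in U}x\Big), \tag{2}$$
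where $[U:=1]$ sets the variables in $U$ to $1$. Thus, for fixed $k$,
$$L_{\rm coh}(n)\le L_{\rm stb}(n)=O(n^2),\qquad L_{\rm com}(n)=O(n^3),\qquad L_k(n)=O(n^{k+2}). \tag{3}$$

## 3 Properties of Formula Encodings

We first describe functions that can be embedded in each class of system. The constructions extend the familiar translation of clauses into arguments used in [6, 8]. Say that $f$ *embeds* in $f'$ if it is obtained from $f'$ by substituting constants and literals, so that $L(f)\le L(f')$.

**Lemma 1.** Let $\mathcal C$ be a set of clauses on $v$ variables. Let $\Gamma_1,\dots,\Gamma_m,\Delta_1,\dots,\Delta_m$ be conjunctions of clauses from $\mathcal C$, and let $E\subseteq\{1,\dots,m\}^2$. For every $n\ge 2v+|\mathcal C|+2m+5$ there is

- a) a coherent $n$-argument system $\mathcal H$ such that $\bigwedge_{c\in\mathcal C}c$ embeds in $f_{\mathcal H}$;
- b) a 1-local $n$-argument system $\mathcal H$ such that $\neg\bigvee_a\Gamma_a$ embeds both in $f_{\mathcal H}$ and in the function describing its complete extensions;
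- c) a 2-local $n$-argument system $\mathcal H$ such that $\neg\bigvee_{(a,b)\in E}(\Gamma_a\wedge\Delta_b)$ embeds in $f_{\mathcal H}$.

*Proof.* It suffices to use at most $n$ arguments. Adding isolated arguments preserves coherence and $k$-locality, and their variables can be set to $1$.

Each system has an argument for every literal and for every clause. Complementary literals attack each other, and a clause is attacked by the literals it contains. For an assignment $x$, let $S_x$ be the set of literals true under $x$. This set is admissible, and it attacks exactly the false literals and the satisfied clauses. Each coordinate of its characteristic vector is a literal of $x$ or the constant $0$. It is therefore enough to determine when $S_x$ is an extension.

(a) Add nothing further, and let $S$ be preferred. Suppose $S$ contains neither literal of some variable. Then no clause in $S$ mentions that variable, since such a clause would be undefended. Either literal could therefore be added to $S$, a contradiction. Hence $S\supseteq S_x$ for some $x$.

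A clause falsified by $x$ is defended by $S$, is not attacked by $S$, and attacks nothing, so it belongs to $S$. Thus $S$ is stable, and the system is coherent. Finally, $S_x$ is stable exactly when $x$ satisfies every clause.

For (b) and (c), add a cycle of attacks $o_1\to o_2\to o_3\to o_1$, and let $o_1$ attack every clause. No admissible set contains an $o_i$, because $o_i$ attacks its only possible defender. Consequently no admissible set contains any argument attacked by $o_1$.

(b) Add arguments $p_1,\dots,p_m$, where $p_a$ is attacked by the clauses of $\Gamma_a$. The admissible sets are exactly the sets $T\cup P$ in which $T$ is a consistent set of literals, $P\subseteq\{p_1,\dots,p_m\}$, and $T$ meets every clause of $\Gamma_a$ for each $p_a\in P$.

Let $S\subsetneq S'$ be admissible. If $S'\setminus S$ contains a literal, that literal can be added to $S$. Otherwise any member of $S'\setminus S$ can be added. So the system is 1-local.

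If $x$ satisfies some $\Gamma_a$, then $S_x$ defends $p_a$ and is neither complete nor preferred. Otherwise $S_x$ is preferred, and hence complete.

(c) Add arguments $p_a,q_b$ for $1\le a,b\le m$, and two arguments $\gamma,\gamma'$. The new attacks are these.

1. The clauses of $\Gamma_a$ attack $p_a$, and those of $\Delta_b$ attack $q_b$.
2. If $(a,b)\notin E$, then $p_a$ and $q_b$ attack each other.
3. The argument $\gamma$ attacks every $p_a$ and is attacked by every $q_b$.
4. The argument $\gamma'$ attacks every $q_b$ and is attacked by every $p_a$.
5. The argument $o_1$ attacks $\gamma$ and $\gamma'$.

The admissible sets are now exactly the unions of a consistent set $T$ of literals, a set $P$ of arguments $p_a$, and a set $Q$ of arguments $q_b$, such that

- $T$ meets every clause attacking a member of $P\cup Q$;
- $(a,b)\in E$ whenever $p_a\in P$ and $q_b\in Q$;
- $P$ and $Q$ are both empty or both non-empty.

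Let $S\subsetneq S'$ be admissible. If $S'\setminus S$ contains a literal, add it to $S$. Suppose it contains none. If $S$ contains some $p_a$, any one member of $S'\setminus S$ can be added. If not, one $p_a\in S'$ and one $q_b\in S'$ can be added together. So the system is 2-local.

By the same description, $S_x$ has an admissible proper superset exactly when $x$ satisfies $\Gamma_a\wedge\Delta_b$ for some $(a,b)\in E$. $\Box$

Theorems 1 and 3 use the same parameters. For large $n$, put
$$d=\lfloor\log n\rfloor-4,\qquad m=2^d,\qquad r=\text{the largest power of 2 not exceeding }m/d. \tag{4}$$
Then $16m\le n$ and $r=\Theta(n/\log n)$. Each application of Lemma 1 will have $v\le4m+d$ and $|\mathcal C|\le4m$, so its condition on $n$ holds. The conjunctions $\Gamma_a,\Delta_b$ will be indexed by $a,b\in\{0,1\}^d$. By (1), we can fix a function $\psi:\{0,1\}^{2d}\to\{0,1\}$ with
$$L(\psi)\ge m^2/\log(32d)=\Omega(n^2/\log\log n). \tag{5}$$

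The exponents 2 and 3 need only an elementary argument.

**Theorem 1.** Both $L_{\rm coh}(n)$ and $L_{\rm stb}(n)$ are $\Omega(n^2/\log\log n)$. Both $L_1(n)$ and $L_{\rm com}(n)$ are $\Omega(n^3/(\log n\,\log\log n))$.

*Proof.* Take $4d$ disjoint blocks of $r$ variables, indexed by $(i,c)$ with $1\le i\le2d$ and $c\in\{0,1\}$. Let $g_{i,c}$ be the disjunction of block $(i,c)$.

Suppose $f$ is given as a Boolean combination of the $g_{i,c}$. Let $f^*(\xi_1,\dots,\xi_{2d})$ result from replacing $g_{i,1}$ by $\xi_i$ and $g_{i,0}$ by $\neg\xi_i$. Then
$$L(f)\ge r\,L(f^*). \tag{6}$$
Indeed, in a shortest formula for $f$, replace a least frequent variable of each block by the appropriate literal, and set the other variables to $0$. At most a fraction $1/r$ of the literal leaves remain.

There are at least $m^m$ subsets of $\{0,1\}^{2d}$ of size $m$. By (1), one of them, $B$, has a characteristic function requiring length at least $dm/\log(32d)$. Let $f$ be the conjunction of the $m$ clauses
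$$\bigvee_{i\le2d}g_{i,1-\beta_i}\qquad(\beta\in B).$$
Then $f^*(\xi)=1$ exactly when $\xi\notin B$. By (6), $L(f)=\Omega(n^2/\log\log n)$, and Lemma 1(a) gives the first assertion.

For the second, let $\mathcal C$ consist of the $2d$ clauses $g_{i,c}$ with $i\le d$, together with the $m$ clauses $c_b=\bigvee_{i\le d}g_{d+i,1-b_i}$ for $b\in\{0,1\}^d$. Put
$$\Gamma_a=\bigwedge_{i\le d}g_{i,a_i}\ \wedge\bigwedge_{b:\ \psi(a,b)=0}c_b,\qquad f=\bigvee_a\Gamma_a.$$
Write $\xi=(\xi',\xi'')$ with halves of length $d$. Then $\Gamma_a^*(\xi)=1$ exactly when $\xi'=a$ and $\psi(a,\xi'')=1$. Hence $f^*=\psi$. Now apply (5), (6) and Lemma 1(b). $\Box$

In a 2-local system, the table of $\psi$ can be stored in the relation $E$ instead. The clauses are then free for another use: each $g_{i,c}$ can be a CNF with $r$ clauses. We show that this raises the factor $r$ in (6) to nearly $r^2$.

Two lemmas are needed. The first is a known consequence of the spectral bound of Koutsoupias [15]; we include the short proof.

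**Lemma 2.** For every $f$ and uniformly random $x$, $\ \mathbb E[\sigma_f(x)^2]\le L(f)$.

*Proof.* Let $M_f$ be the $0/1$ matrix with rows $f^{-1}(1)$ and columns $f^{-1}(0)$ that has a $1$ where the two assignments differ in exactly one variable. We claim that its operator norm satisfies $\|M_f\|^2\le L(f)$, an empty matrix having norm $0$.

Use induction on a shortest formula. For a literal, $M_f$ is a permutation matrix. If $f=g\vee h$, divide the rows according to whether $g=1$. The two blocks are submatrices of $M_g$ and $M_h$, so $\|M_f\|^2\le\|M_g\|^2+\|M_h\|^2$. For $f=g\wedge h$, divide the columns instead.

Applying $M_f$ and its transpose to all-ones vectors gives
$$\sum_{f(x)=1}\sigma_f(x)^2\le L(f)\,|f^{-1}(0)|,\qquad\sum_{f(x)=0}\sigma_f(x)^2\le L(f)\,|f^{-1}(1)|.$$
Adding these proves the lemma. $\Box$

The second lemma converts a pair bound into shrinkage. The idea of examining pairs of subformulae that become literals is due to Håstad [11], and is developed in [9]. We apply it to a balanced decomposition in the manner of Brent [3]. Cutting a formula into pieces to analyse shrinkage also appears in [13].

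**Lemma 3.** If $\rho$ has pair bound $\delta$ and $\ell=L(f)\ge1$, then
$$\mathbb E[L(f|_\rho)]\le2+O(\delta\,\ell\log^2(2\ell)),$$
with an absolute implied constant.

*Proof.* A *context* is a formula with exactly one additional leaf, labelled by a placeholder $\bullet$. A *piece* $P$ is a formula or context with $|P|\ge1$ literal leaves. Starting from a shortest formula for $f$, split pieces recursively into *parts*.

1. A formula of length 1 is not split.
2. In a longer formula $P$, descend from the root, always to a child of greatest length, until reaching the first subformula $B$ with $|B|\le2|P|/3$. Then $|B|>|P|/3$. The parts are $B$ and the context obtained by replacing $B$ with $\bullet$.
3. Up to the order of operands, a context $P$ has the form $B_1\circ_1(B_2\circ_2(\cdots(B_t\circ_t\bullet)\cdots))$, with each $\circ_i\in\{\wedge,\vee\}$. Take the least $i$ with $|B_1|+\dots+|B_i|\ge|P|/2$. The parts are the formula $B_i$ and the two contexts formed by $B_1,\dots,B_{i-1}$ and by $B_{i+1},\dots,B_t$, omitting either if it is empty. These contexts have length at most $|P|/2$.

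A piece that is split has at most three parts, and they partition its literal leaves. Any two consecutive splits multiply length by at most $2/3$. The resulting tree of pieces therefore has $D\le2\log_{3/2}\ell+2$ levels, and the lengths on each level sum to at most $\ell$.

With a formula, associate the function it computes. With a context $C$, associate the two functions $C_0,C_1$ obtained by setting $\bullet$ to $0$ and to $1$. Since $C$ is monotone in $\bullet$, it is equivalent to
$$C_0\vee(C_1\wedge\bullet). \tag{7}$$
Every function associated with $P$ has a formula of length at most $|P|$. If $P$ is split, then by (7) these functions are Boolean combinations of those associated with its parts.

Call a piece *simple* if, after applying $\rho$, its associated functions together depend on at most one variable. Unsplit pieces are simple. Let $Z(P)$ be the number of non-simple pieces in the subtree rooted at $P$.

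We claim that $P|_\rho$ can be written with at most $2+4Z(P)$ literals, allowing constants and, for a context, one occurrence of $\bullet$. If $P$ is simple, two literals suffice, by (7) in the case of a context. Otherwise reassemble $P$ from its parts. By induction this uses at most $6+4(Z(P)-1)$ literals, proving the claim.

Call a piece *critical* if it is not simple but all its parts are. In a critical piece, two different parts must have associated functions that become literals of distinct variables. Each pair of parts gives at most four pairs of functions, and each part lies in at most two pairs of parts. Thus
$$\Pr[P\text{ is critical}]\le8\delta|P|.$$
The expected number of critical pieces is therefore at most $8\delta D\ell$. Every non-simple piece has a critical piece in its subtree, and each critical piece lies in at most $D$ such subtrees. Hence $\mathbb E[L(f|_\rho)]\le2+32\delta D^2\ell$. $\Box$

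We can now prove the composition theorem. In the construction, a short pointer selects a random half of the variables. These are set to $0$ and the others are assigned uniformly. Lemma 2 controls the sensitivity of a short formula to the *unselected* variables, but a pair bound requires control over the *selected* ones. The point of the proof is that a short formula cannot concentrate its sensitivity on the selected half for many values of the pointer.

**Theorem 2.** Let $r\ge128$ be a power of 2, and let $1\le J\le r$. There are CNFs $g_1,\dots,g_J$, each with $r$ clauses, on a common set of $Jr+\log r$ variables, with the following property. For every non-constant $\varphi:\{0,1\}^J\to\{0,1\}$, the function $f=\varphi(g_1,\dots,g_J)$ satisfies
$$L(\varphi)\le2+O\!\Big(\frac{J\log r}{r^2}\,L(f)\log^2(2L(f))\Big),$$
with an absolute implied constant.

*Proof.* Take a tuple $w$ of $\log r$ *pointer* variables, and $N=Jr$ *data* variables divided into $J$ blocks of size $r$. For each $s\in\{0,1\}^{\log r}$ we shall choose a set $K_s$ of data variables. Write $K_{s,j}$ for its intersection with block $j$, and define
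$$g_j=\bigwedge_s\Big([w\ne s]\vee\bigvee_{z\in K_{s,j}}z\Big).$$
Here $[w\neq s]$ is a disjunction of $\log r$ literals, so $g_j$ is a CNF with $r$ clauses.

Given the sets $K_s$, let $\mu_s$ be the distribution on assignments that sets $w=s$, sets $K_s$ to $0$, and assigns the other data variables uniformly and independently. Let $\mu$ be the average of the $\mu_s$. For any function $g$ of all the variables, let $t_g(x)$ be the number of data variables sensitive for $g$ at $x$. We show that the sets can be chosen so that

- i) $|K_{s,j}|\ge r/4$ for all $s,j$;
- ii) $\mathbb E_\mu[t_g^2]=O(J\log r)\cdot L(g)$ for all $g$.

*Choice of the sets.* Put each data variable into each $K_s$ independently with probability $1/2$. By Hoeffding's inequality, (i) fails with probability at most $r^2e^{-r/8}<1/3$.

Property (ii) is trivial for constant $g$. Fix $g$ with $L(g)=\ell\ge1$, and fix $s$. Choose $K_s$ at random and then draw $x$ from $\mu_s$. Write $t=t_g(x)$, and let $u$ be the number of sensitive data variables outside $K_s$. Define $W=t^2$ if $u<t/6$, and $W=0$ otherwise. Then
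$$t^2\le36u^2+W. \tag{8}$$
For every value of $K_s$, apply Lemma 2 to $g$ with $w$ set to $s$ and $K_s$ set to $0$. This gives
$$\mathbb E[u^2\mid K_s]\le\ell. \tag{9}$$

To bound $W$, condition on $x$ instead. This determines the sensitive variables, and hence $t$. A data variable with value $1$ lies outside $K_s$. One with value $0$ lies outside $K_s$ with conditional probability $(1/4)/(3/4)=1/3$. These events are conditionally independent, so Hoeffding's inequality gives
$$\Pr[u<t/6\mid x]\le e^{-t/18}.$$
Put $\theta=1/(36N)$. Since $t\le N$, we have $\theta t^2\le t/36$. Using $e^y-1\le ye^y$,
$$\mathbb E[e^{\theta W}\mid x]\le1+e^{-t/18}\,\theta t^2e^{\theta t^2}\le1+\theta t^2e^{-t/36}\le1+702\,\theta.$$
The last step holds because $t^2e^{-t/36}$ is largest at $t=72$.

Let $Y_s=\mathbb E[W\mid K_s]$. Jensen's inequality gives $\mathbb E[e^{\theta Y_s}]\le e^{702\theta}$. For the fixed function $g$, each $Y_s$ depends only on $K_s$, so these $r$ variables are independent. Markov's inequality applied to $\exp(\theta\sum_sY_s)$ yields
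$$\Pr\Big[\sum_sY_s>702\,r+\theta^{-1}\ell\ln(128N)\Big]\le(128N)^{-\ell}. \tag{10}$$
There are at most $2N$ variables, so by (1) at most $(32N)^\ell$ functions have $L(g)=\ell$. The probability that the event in (10) occurs for some non-constant $g$ is thus at most $\sum_{\ell\ge1}4^{-\ell}=1/3$.

We can therefore fix sets $K_s$ that satisfy (i) and avoid all these events. Average (8) over $s$ and use (9) and $N/r=J$. For every $g$ with $L(g)=\ell\ge1$ we obtain
$$\mathbb E_\mu[t_g^2]\le36\ell+702+36J\ell\ln(128N).$$
Since $N\le r^2$, this proves (ii).

*The restriction.* Choose $s$ uniformly and draw $x$ from $\mu_s$. Then choose one variable uniformly from each $K_{s,j}$, these choices being independent of each other and of $x$, given $s$. Let $\rho$ leave the $J$ chosen variables free and agree with $x$ elsewhere. Each $g_j|_\rho$ equals the free variable of block $j$. Thus $f|_\rho$ is always $\varphi$, up to renaming variables.

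Suppose $g|_\rho$ and $h|_\rho$ are literals of distinct variables $z$ and $z'$. As $x$ extends $\rho$, the variable $z$ is sensitive for $g$ at $x$, and $z'$ is sensitive for $h$ at $x$. Given $s$ and $x$, two specified distinct data variables are both free with probability at most $16/r^2$, by (i). The probability of the event in Definition 4 is therefore at most
$$\frac{16}{r^2}\,\mathbb E_\mu[t_gt_h]\le\frac8{r^2}\big(\mathbb E_\mu[t_g^2]+\mathbb E_\mu[t_h^2]\big).$$
By (ii), $\rho$ has pair bound $O((J\log r)/r^2)$. Lemma 3 completes the proof. $\Box$

Our main result follows.

**Theorem 3.** $\displaystyle L(n)\ge L_2(n)=\Omega\!\Big(\frac{n^4}{\log^6n\,\log\log n}\Big)$.

*Proof.* Take $d,m,r$ from (4) and $\psi$ from (5). Apply Theorem 2 with $J=4d$, and index its CNFs as $g_{i,c}$, where $1\le i\le2d$ and $c\in\{0,1\}$. Together they have at most $4m+d$ variables and $4m$ clauses. For $a,b\in\{0,1\}^d$, put
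$$\Gamma_a=\bigwedge_{i\le d}g_{i,a_i},\qquad\Delta_b=\bigwedge_{i\le d}g_{d+i,b_i},\qquad E=\psi^{-1}(1),$$
and let $f=\bigvee_{(a,b)\in E}(\Gamma_a\wedge\Delta_b)$. Lemma 1(c) gives $L(f)\le L_2(n)$. In particular, $\log(2L(f))=O(\log n)$ by (3).

The function $f$ is obtained by substituting $g_{i,c}$ for $y_{i,c}$ in
$$\varphi(y)=\bigvee_{\alpha\in E}\ \bigwedge_{i\le2d}y_{i,\alpha_i}.$$
Setting $y_{i,1}=\xi_i$ and $y_{i,0}=\neg\xi_i$ turns $\varphi$ into $\psi$, so $L(\varphi)=\Omega(n^2/\log\log n)$. Since $(J\log r)/r^2=O(\log^4n/n^2)$, Theorem 2 gives
$$L(\varphi)\le2+O\!\Big(\frac{\log^6n}{n^2}\,L(f)\Big).$$
Rearranging proves the theorem. $\Box$

Combining (3) with Theorems 1 and 3 determines five exponents.

**Corollary 1.** $L_{\rm coh}(n)$ and $L_{\rm stb}(n)$ are $n^{2+o(1)}$; $L_1(n)$ and $L_{\rm com}(n)$ are $n^{3+o(1)}$; and $L_2(n)=n^{4+o(1)}$.

It is natural to try to continue the pattern with exponent $5$ for 3-local systems. Our last result shows what any exponent above $4$ would entail.

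**Theorem 4.** Suppose that, for some fixed $\varepsilon>0$, $L(n)\ge n^{4+\varepsilon}$ for infinitely many $n$. Then some language in NP requires formulae of length at least $N^{3+\varepsilon/3}$ for infinitely many input lengths $N$. If the hypothesis holds for $L_k(n)$ with $k$ fixed, the language can be taken in P.

*Proof.* Define a function $U_n$ of $N=2n^2-n$ variables. The first $n(n-1)$ describe an attack relation on $n$ arguments. The others form $n$ blocks of $n$ bits, whose parities give the characteristic vector of a set $S$. The value of $U_n$ is $1$ if $S$ is *not* a preferred extension. These functions define a language in NP.

Fix the attack relation to that of a system $\mathcal H$ attaining $L(n)$. Draw a uniform assignment $x$ to the blocks. Independently, leave one uniformly chosen variable of each block free, and fix the rest according to $x$. As in the proof of Theorem 2, the event in Definition 4 has probability at most $n^{-2}\,\mathbb E[\sigma_g\sigma_h]$. By Lemma 2, this restriction has pair bound $1/(2n^2)$.

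The restricted function is always $\neg f_{\mathcal H}$, up to renaming and negating variables. Lemma 3 therefore gives
$$L(n)\le2+O\big(n^{-2}L(U_n)\log^2(2L(U_n))\big).$$
For those $n$ with $L(n)\ge n^{4+\varepsilon}$, it follows that $L(U_n)=\Omega(n^{6+\varepsilon}/\log^2n)$. This exceeds $N^{3+\varepsilon/3}$ when $n$ is large.

For the last assertion, let $U_n$ be $1$ when $S$ fails the polynomial-time test (2), and take $\mathcal H$ to attain $L_k(n)$. $\Box$

## 4 Conclusions

We have raised the unconditional lower bound on Dunne's function $L(n)$ from the counting limit $n^2/\log n$ to $n^{4-o(1)}$. The hard systems are 2-local, so their adjacency matrices are already short encodings that can be queried in polynomial time. Requiring a formula instead nearly squares the size, and for this class the loss is determined to within a polylogarithmic factor. The results also separate the worst-case formula lengths of stable, complete and preferred extensions by polynomial factors, without any hypothesis.

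Two questions are left open.

**Problem 1.** Is $L_k(n)=n^{k+2+o(1)}$ for every fixed $k$?

Corollary 1 confirms this for $k=1$ and $k=2$. By Theorem 4, a positive answer for any $k\ge3$ would give a function in P a formula lower bound with exponent above $3$. A negative answer would provide an encoding substantially shorter than the exhaustive test (2).

For stable extensions, the remaining gap is only a factor of $\log\log n$.

**Problem 2.** Is $L_{\rm stb}(n)=\Theta(n^2)$?
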